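# Grouping predictors via their interaction network with nearly linearly many runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical predictors can be grouped through the network whose edge weights are the shares of the total sum of squares due to two-factor interactions. With $p$ predictors, estimating these weights takes order $p^2$ runs. This paper shows that the network-wide structure costs far less. A sequential design with $p\,\mathrm{polylog}(p)$ noisy runs gives a spectral approximation of the whole network, and with it the between-group weight of every possible grouping. No sparsity, heredity or block structure is assumed, and interactions of higher order may be arbitrary. If only $q$ predictors interact, $q\,\mathrm{polylog}(p)$ runs suffice, with no minimum signal condition. Sequential experimentation is essential: every design fixed in advance needs order $p^{3/2}$ runs to evaluate all groupings, and random sampling attains this order. The main tool is a noisy power iteration that deletes coordinates as it proceeds, which we analyze with Furuta's operator inequality.

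## 1. Introduction

A response that depends on many factors is easier to model when the factors fall into groups that barely interact. This is the case for loci in a genetic experiment and for inputs of a computer model. The groups are seldom known, and the number of interactions that could determine them grows quadratically with the number of factors.

Park, Vidyashankar and McElroy (2024) proposed to group predictors through network-wide metrics (NWM) of an implicit weighted network. They proved consistency for a fixed number of predictors when the weights are functions of regression coefficients or partial correlations. Those networks are determined by one number per predictor. For categorical predictors they proposed the weights $\mathrm{SS}_{ij}/\mathrm{TSS}$, for which they gave no theory. This network has $\binom p2$ free weights, which raises a basic question about their approach: can the network-wide structure be learned from far less data than the edges?

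Existing methods mostly work edge by edge. Second-order screening designs (Campolongo and Braddock, 1999) and the FANOVA graphs used to group inputs of computer models (Muehlenstaedt et al., 2012; Fruth et al., 2014) estimate an index for each pair. Tyagi et al. (2016) reduce the cost by assuming sparsity. For exact evaluations of a general function, Bogdanov and Wang (2020) find a nearly best additive bipartition in time $\tilde O(p^5)$, and a much coarser approximation from $\tilde O(p^2)$ evaluations. The marginal epistasis test of Crawford et al. (2017) avoids edges by targeting a degree directly. Rates for variance estimation (Dicker, 2014; Kong and Valiant, 2018) suggest that estimating a typical degree takes order $p^{3/2}$ random observations.

A graph can be approximated from nearly linearly many *exact* cut values (Rubinstein et al., 2018), or from few *exact* matrix–vector products (Jambulapati et al., 2023). An experiment provides neither, since the weights are squares of effects and the noise may be as large as all effects together.

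We make three contributions. First, we show that a sequential design yields a spectral approximation of the interaction network for the cost of estimating main effects, up to logarithms. To our knowledge, no nearly linear bound was known without sparsity. Second, we deduce guarantees for grouping that hold simultaneously over all partitions and need no consistent variable selection. Third, we determine the optimal power of $p$ for degrees, groupings and edges, under random, one-stage and sequential designs. The powers are $1$, $3/2$ and $2$, as displayed in Theorem 4.

Section 2 defines the metrics and Section 3 the model. Section 4 presents the main theorem and the design. Section 5 treats grouping and optimality, and Section 6 concludes. Assumptions and cited results are in Appendix A, and proofs are in Appendix B.

## 2. Network and Network-wide Metrics

Throughout, $p\ge3$, a prime denotes transposition, and $\circ$ is the entrywise product.

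**Definition 1.** A **network** is a symmetric $p\times p$ matrix $W=(w_{ij})$ with nonnegative entries and zero diagonal. The **degree centrality** of vertex $i$ is $D_i=\sum_jw_{ij}$. The **between-group weight** of a partition $\mathcal G$ of the vertices is the total weight of the edges that it separates,
$$\mathcal L_W(\mathcal G)=\frac12\Big(\mathbf 1'W\mathbf 1-\sum_{G\in\mathcal G}\mathbf 1_G'W\mathbf 1_G\Big).\tag{1}$$

The clustering coefficient of Park et al. (2024) equals $(\sum_jD_j-2D_i)/\{(p-1)(p-2)\}$, so it is determined by the degrees.

**Definition 2.** A symmetric matrix $\hat W$ and a vector $\hat D$ form an **$(\varepsilon,\eta)$-approximation** of $W$ if, for all $x\in\mathbb R^p$ and all $i$,
$$|x'(\hat W-W)x|\le\varepsilon\sum_j(D_j+\eta)x_j^2,\qquad|\hat D_i-D_i|\le\varepsilon(D_i+\eta).\tag{2}$$

We call $\eta$ the resolution. The first inequality bounds the error in operator norm after normalization by the regularized degrees $D_j+\eta$. This is the norm that governs regularized spectral clustering.

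We also use the entrywise norm and the cut norm,
$$\|A\|_1=\sum_{i,j}|A_{ij}|,\qquad\|A\|_\square=\max_{\mathcal I,\mathcal J}|\mathbf 1_{\mathcal I}'A\mathbf 1_{\mathcal J}|.$$
Estimation in cut norm is equivalent to evaluating all groupings at once. Indeed, for symmetric $A$ with zero diagonal,
$$\tfrac16\|A\|_\square\le\max_{\mathcal G}|\mathcal L_A(\mathcal G)|\le2\|A\|_\square.$$
For the upper bound, send each group to one of two sides at random. For the lower bound, let $\mathcal R$ be a uniformly random set and replace $(\mathcal I,\mathcal J)$ by $(\mathcal I\cap\mathcal R,\mathcal J\setminus\mathcal R)$. This keeps a quarter of the sum on average, and twice the weight between two disjoint sets is a signed sum of three cuts.

## 3. Model Based Weights for the Implicit Network

Predictor $i$ has $r_i$ levels. A *run* at a combination $x$ of levels returns a response $Y$. Its law depends on $x$ in an unknown way, and given $x$ it is independent of the past. Unless stated otherwise, moments of a response refer to a uniformly random combination $X$, that is, to the full factorial layout. Put
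$$f_{ij}=E[Y\mid X_i,X_j]-E[Y\mid X_i]-E[Y\mid X_j]+EY,$$
$$\mathrm{SS}_{ij}(Y)=Ef_{ij}^2,\qquad\mathrm{TSS}=\operatorname{Var}Y.$$
We write $\mathrm{SS}(Y)$ for the matrix with these entries and zero diagonal.

**Definition 3.** The **interaction network** is $W=\mathrm{SS}(Y)/\mathrm{TSS}$.

This is the population version of the network in Section 3.4 of Park et al. (2024). Its weights are the second-order Sobol' indices. Orthogonality of the ANOVA terms gives $\sum_iD_i\le2$, so $\eta=1/p$ is the natural resolution.

Beyond a bound on the number of levels, we assume only that $Y$ has exponential tails; see (A1)–(A2). This covers, with arbitrary effects, the fixed effects model
$$Y=\mu+\sum_if_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j)+\text{error},\qquad\text{error}\sim N(0,\sigma^2).\tag{3}$$

**Interpretation of NWM.** Under (3), orthogonality shows that $\mathcal L_W(\mathcal G)$ is exactly the loss in population $R^2$ from requiring the regression function to be additive across the groups of $\mathcal G$.

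**Definition 4.** A design is **random** if its combinations are independent and uniform. It is **one-stage** if they are all chosen, possibly with randomization, before any response is seen. It is **sequential** if each may depend on earlier responses.

## 4. Sequential Estimators of Network-wide Metrics

### 4.1 Main results

The letters $C,c$ denote positive constants that depend only on the constants in (A1)–(A2), unless stated otherwise. For $\varepsilon,\eta,\alpha\in(0,1/2]$, put $\ell=\log\{p/(\varepsilon\eta\alpha)\}$.

**Theorem 1.** Under (A1)–(A2), there is a sequential design with at most
$$C\,\eta^{-1}\varepsilon^{-8}\ell^{16}$$
runs that returns a network $\hat W$ and a vector $\hat D$ which, with probability at least $1-\alpha$, form an $(\varepsilon,\eta)$-approximation of $W$. The vector $\hat D$ needs only a one-stage design with $C\eta^{-1}\varepsilon^{-2}\ell^5$ runs.

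The number of predictors enters only through $\ell$. The factor $\eta^{-1}$ is already needed to detect one prespecified effect that explains a share $\eta$ of the variance. With $\eta=1/p$, the theorem applies to networks whose weights are all of order $p^{-2}$, although no single such edge is detectable from so few runs.

Theorem 1 treats higher-order interactions as a nuisance. When their order is bounded, they can be included in the network. Let $\mathrm{SS}_T$ be the variance of the ANOVA term of a set $T$ of predictors. The total interaction indices (Liu and Owen, 2006; Fruth et al., 2014) are
$$\Upsilon_{ij}=\sum_{T\supseteq\{i,j\}}\mathrm{SS}_T/\mathrm{TSS},\qquad i\ne j.$$
They are the weights of the FANOVA graph $\Upsilon$.

**Theorem 2.** Suppose that (A1)–(A2) hold and that $\mathrm{SS}_T=0$ for $|T|>m$, where $m\ge2$ is given. A sequential design with at most $C_m\eta^{-1}\varepsilon^{-10}\ell^{2m+16}$ runs returns an $(\varepsilon,\eta)$-approximation of $\Upsilon$ with probability at least $1-\alpha$. Here $C_m$ also depends on $m$.

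### 4.2 Multiplying a vector by the network

A small pilot sample is used to standardize $Y$ and clip it to $[-R,R]$, with $1\le R\le C\ell$ (Lemma 1). Call the result $\tilde Y$.

For predictor $i$, choose contrasts $\phi_a$, $a\in\mathcal A_i$, which together with the constant form an orthonormal basis under the uniform law on its levels. Then $\sum_{a\in\mathcal A_i}\phi_a^2=r_i-1$. There are $d=\sum_i(r_i-1)$ contrasts in all. Put $B_{ab}=E[\tilde Y\phi_a\phi_b]$ if $a$ and $b$ belong to different predictors, and $B_{ab}=0$ otherwise. With $J_{ai}=1\{a\in\mathcal A_i\}$,
$$\mathrm{SS}(\tilde Y)=J'VJ,\qquad V=B\circ B.$$
It is therefore enough to approximate $V$.

Let $\Lambda=\lceil C_0\ell\rceil$, where $C_0$ is a large constant. For $j=1,\dots,2\Lambda$, set
$$\vartheta_j=\frac{(2j-1)\pi}{2\Lambda},\qquad t_j=\frac{\sin\vartheta_j}{2r},\qquad\nu_j=\frac{(-1)^{j+1}r}{2\Lambda\sin^2(\vartheta_j/2)},$$
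where $r$ is the bound on the $r_i$ in (A1). By Riesz's formula (R2), every polynomial $g$ of degree at most $\Lambda$ satisfies
$$\sum_j\nu_jg(t_j)=\frac{dg}{dt}(0),\qquad\text{and}\qquad\sum_j|\nu_j|=2r\Lambda.\tag{4}$$

**Blocks.** Given $u\in[-1,1]^d$, make a run as follows. Draw $j$ with probability $|\nu_j|/(2r\Lambda)$. Independently for each $i$, draw the level $x_i$ with probability $\pi_i(x_i)/r_i$, where
$$\pi_i(x_i)=1+t_j\sum_{a\in\mathcal A_i}u_a\phi_a(x_i)\in[1/2,3/2].$$
Record the vector $2r\Lambda\operatorname{sgn}(\nu_j)\tilde Y\psi$, where $\psi_a=\phi_a(x_i)/\pi_i(x_i)$ for $a\in\mathcal A_i$. The *block* $b(u)$ is the average of $\lceil\Lambda^2R^2/\eta\rceil$ independent records, plus an independent $N(0,\eta I)$ vector. It estimates $Bu$.

**Calls.** Given $\theta\in[-1,1]^d$, draw independent uniform sign vectors $v,\tilde v$. Run three separate blocks and return
$$Z(\theta)=b(v)\circ\{b(\theta\circ v)+b(\tilde v)\}.$$
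This *call* estimates $V\theta$, by the sign-probing identity used to estimate matrix diagonals (Bekas et al., 2007). The block $b(\tilde v)$ is deliberate noise. It makes the error variance in each direction have the same order for all inputs $\theta$.

### 4.3 The sequential procedure

Let $\bar Z$ be the average of $\lceil\Lambda/\varepsilon^2\rceil$ calls at $\theta=\mathbf 1$. Set
$$\hat D=J'\bar Z,\qquad s_a=\tfrac32(\bar Z_a+\eta),\qquad S=\operatorname{diag}(s),\qquad P=S^{-1}V.$$
We use the inner product $\langle x,y\rangle_s=\sum_as_ax_ay_a$, with operator norm $\|\cdot\|_s$ and adjoint $Q^*=S^{-1}Q'S$. Then $P^*=P$. For a set $U$ of contrasts, $\Pi_U$ is the coordinate projection and $s(U)=\sum_{a\in U}s_a$.

With the constants $C_1,C_2$ of Lemma 4, put
$$\kappa=\varepsilon^2\Lambda^{-3/2},\qquad M=\lceil C_2\Lambda/\kappa^2\rceil,\qquad\lambda=(8C_1\kappa\sqrt\Lambda)^{-1}.$$
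A *query* at $\theta$ averages $M$ calls and multiplies by $S^{-1}$. Its answer estimates $P\theta$.

A $d\times d$ matrix $Q$ is *admissible for $U$* if:

- its entries are nonnegative and its rows outside $U$ vanish;
- $Q_{ab}=0$ whenever $a$ and $b$ belong to the same predictor;
- all row sums of $Q$ and of $Q^*$ are at most one.

We test a candidate $Q$ by power iteration on its error. The analysis of Hardt and Price (2014) does not apply here, because the noise along the leading direction need not be small and every input must lie in $[-1,1]^d$. An error on a few rows can drive the iterate out of this cube before other errors become visible. Algorithm 1 deletes such rows and continues.

**Algorithm 1** (Power iteration with deletion). The input is a set $U_0=U$ and an admissible $Q$. For rounds $t=1,\dots,\Lambda$, do the following.

**Step 1.** Run $\Lambda$ fresh, independent trajectories. Each starts from $h_0=0$ and computes, for $j=1,\dots,t$,
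$$\begin{aligned}g_j&=(\text{answer at }h_{j-1})-Q^*h_{j-1},\\e_j&=\Pi_U(\text{answer at }g_j)-Qg_j,\\h_j&=\lambda\Pi_{U_j}e_j\qquad(\text{if }j<t).\end{aligned}$$

**Step 2.** Let $U_t$ consist of those $a\in U_{t-1}$ for which $|e_{t,a}|\le\kappa$ in all these trajectories.

The output is $U_\Lambda$.

The outer loop is an entropy-based updating scheme of the kind used by Hardt and Rothblum (2010).

**Algorithm 2** (Sequential estimation of the network).

**Step 1.** Compute $\hat D$ and $s$. Set $U=\{1,\dots,d\}$.

**Step 2.** Start a new *epoch*, with an empty list of queries.

**Step 3.** Among the matrices admissible for $U$, let $Q$ minimize
$$\mathcal H(Q)=\sum_{a\in U}s_a\sum_bQ_{ab}\log Q_{ab},$$
subject to $|(Q\theta)_a-y_a|\le\kappa/3$ for all $a\in U$ and all listed queries $\theta$ with answers $y$.

**Step 4.** Run Algorithm 1 and add its queries to the list. If $s(U_\Lambda)<s(U)/2$, return to Step 3.

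**Step 5.** Copy the rows of $Q$ indexed by $U_\Lambda$ into $\hat Q$, and remove $U_\Lambda$ from $U$. If $U\ne\emptyset$, return to Step 2.

**Step 6.** Return $\hat D$ and $\hat W=\frac12J'(S\hat Q+\hat Q'S)J$.

We allow at most $\Lambda$ epochs, and at most $1+9\kappa^{-2}\log d$ uses of Algorithm 1 per epoch. If a limit would be exceeded or a step cannot be carried out, the procedure stops and returns $\hat W=0$. The only optimization required is the convex program in Step 3.

## 5. Detection of the Clusters

### 5.1 Guarantees for grouping

Park et al. (2024) define clusters with a tolerance $\tau$. Let $D_k^*$ be the largest degree among the vertices not in the first $k-1$ clusters. The $k$th cluster consists of those remaining vertices $j$ with $D_k^*-D_j\le\tau$.

**Theorem 3.** Let $(\hat W,\hat D)$ be an $(\varepsilon,\eta)$-approximation of the interaction network, with $\varepsilon\le1/2$.

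**[1]** Suppose that $|D_k^*-D_j-\tau|>2\varepsilon(D_k^*+\eta)$ for each $k\le K$ and each $j$ remaining at step $k$. Then the same rule applied to $\hat D$ recovers the first $K$ clusters exactly.

**[2]** Suppose that at most $q$ degrees are nonzero and that $\eta=1/q$. Let $\check W$ be $\hat W$ with the rows and columns outside $\hat{\mathcal S}=\{i:\hat D_i>\varepsilon\eta\}$ set to zero. Then
$$\max_{\mathcal G}|\mathcal L_{\check W}(\mathcal G)-\mathcal L_W(\mathcal G)|\le7\varepsilon,$$
where the maximum is over all partitions, with any number of groups.

The choice $q=p$ is always allowed. Under (3), one experiment with $q\,\mathrm{polylog}(p)$ runs therefore estimates the loss of predictive power of every grouping. In any family of partitions, even one chosen after seeing the data, a minimizer of $\mathcal L_{\check W}$ is within $14\varepsilon$ of the best.

### 5.2 Shortcomings of one-stage designs and of edge estimation

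**Theorem 4.** Fix $0<\varepsilon\le1/500$ and the constants in (A1)–(A2). For each loss and type of design below, consider the least number of runs with which some estimator has loss at most $\varepsilon$ with probability at least $0.9$, uniformly under (A1)–(A2). As $p\to\infty$, this number has the following order.

| Target and loss | Random | One-stage | Sequential |
|---|---|---|---|
| Degrees, $\lVert\hat D-D\rVert_1$ | $p^{3/2}$ | between $p$ and $p\log^5p$ | between $p$ and $p\log^5p$ |
| All groupings, $\lVert\hat W-W\rVert_\square$ | $p^{3/2}$ | $p^{3/2}$ | between $p\log p$ and $p\log^{16}p$ |
| Edges, $\lVert\hat W-W\rVert_1$ | $p^2$ | $p^2$ | $p^2$ |

The implied constants may depend on $\varepsilon$. All lower bounds hold already in model (3) with two-level predictors and $\sigma=1$.

For degrees, choosing the design saves a factor $\sqrt p$ over random sampling, up to logarithms. For groupings, that saving requires sequential experimentation. For edges, no design improves the order.

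## 6. Concluding remarks

For interaction weights, the network-wide viewpoint reduces the required number of runs from quadratic to nearly linear. The results concern orders of growth. The powers of $\ell$ and $1/\varepsilon$ are large and have not been optimized, and we make no claim that the design is practical as it stands. The nearly linear bounds require control over the levels of the predictors, and dependent observational predictors are not covered. The exact power of the logarithm and the least number of stages needed for a nearly linear bound remain open.

## Appendix A. Regularity Conditions and Assumptions

**(A1)** $2\le r_i\le r$ for all $i$, where $r$ is a fixed constant.

**(A2)** $0<\mathrm{TSS}<\infty$, and $\|Y-EY\|_{L^k}\le K_0k\sqrt{\mathrm{TSS}}$ for all $k\ge2$, where $K_0\ge r+1$ is a known constant.

We use the following published results.

**(R1) Hypercontractivity** (O'Donnell, 2014, Chapter 10). If $g(X)$ has ANOVA terms of order at most $m$, then $\|g\|_{L^k}\le(kr)^{m/2}\|g\|_{L^2}$ for $k\ge2$. In particular, model (3) satisfies (A2) whenever $\mathrm{TSS}>0$.

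**(R2) M. Riesz's interpolation formula** (Zygmund, 1959, Chapter X). A trigonometric polynomial $g$ of degree at most $\Lambda$ satisfies
$$\frac{dg}{d\vartheta}(0)=\sum_{j=1}^{2\Lambda}\frac{(-1)^{j+1}g(\vartheta_j)}{4\Lambda\sin^2(\vartheta_j/2)},$$
and the absolute values of the coefficients sum to $\Lambda$.

**(R3) Furuta's inequality** (Furuta, 1987), in a special case. If $A\succeq H\succeq0$ are operators on a Hilbert space and $k\ge0$, then $(HA^kH)^{1/(k+2)}\succeq H$.

**(R4) Fano's inequality for lists.** Let $z$ be uniform on $N_0$ points, and let a list computed from the data have at most $N_1<N_0$ members. The list contains $z$ with probability at most $\{I(z;\text{data})+\log2\}/\log(N_0/N_1)$.

We also use standard properties of sub-Gaussian and sub-exponential variables (Vershynin, 2018, Chapters 2 and 6). These include Bernstein's inequality and the Hanson–Wright bound $\|v'Av-\operatorname{tr}A\|_{L^k}\le Ck\|A\|_F$ for a uniform sign vector $v$.

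## Appendix B. Proofs

### Proof of Theorem 1

We first reduce to a bounded response. We then describe the errors of blocks, calls and queries, and finally analyze the two algorithms.

Two elementary facts will be used. By the Cauchy–Schwarz and Bessel inequalities, any two responses satisfy
$$\|\mathrm{SS}(Y_1)-\mathrm{SS}(Y_2)\|_1\le2\|Y_1-Y_2\|_{L^2}\|Y_1+Y_2\|_{L^2}.\tag{5}$$
Also, $|x'Ax|\le\sum_ix_i^2\sum_j|A_{ij}|$ for symmetric $A$. Hence, if a network $\tilde W$ satisfies
$$\sum_j|\tilde w_{ij}-w_{ij}|\le C\varepsilon(D_i+\eta)\quad\text{for all }i,\tag{6}$$
then a $(C\varepsilon,\eta)$-approximation of $\tilde W$ is also one of $W$, with a larger $C$.

**Lemma 1.** From $C\varepsilon^{-2}\log(2/\alpha)$ random runs one can compute $\hat\mu,\hat\sigma$ for which the following holds with probability at least $1-\alpha$. Treating them as fixed, the response $Y_0=(Y-\hat\mu)/\hat\sigma$ has variance $\gamma\in[1-\varepsilon,1+\varepsilon]$ and $EY_0^2\le3$. For $\iota\in(0,1/2]$, its clipped version $\tilde Y$ at level $R=C\log(2/\iota)$ satisfies
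$$\|Y_0-\tilde Y\|_{L^2}\le\iota/7,\qquad\|\mathrm{SS}(\tilde Y)-\gamma W\|_1\le\iota.$$

*Proof.* For independent copies $Y_1,Y_2$, the variable $(Y_1-Y_2)^2/2$ has mean $\mathrm{TSS}$ and variance at most $C\,\mathrm{TSS}^2$. Medians of means therefore give $|\hat\mu-EY|\le\sqrt{\mathrm{TSS}}$ and $|\mathrm{TSS}/\hat\sigma^2-1|\le\varepsilon$. Then $EY_0^2\le2\gamma\le3$ and $\|Y_0\|_{L^k}\le Ck$. The resulting exponential tail gives $\|Y_0-\tilde Y\|_{L^2}\le Ce^{-cR}$. Since $\mathrm{SS}(Y_0)=\gamma W$, the last claim follows from (5). ∎

**Proposition 1.** Let $\tilde Y$ be any response with $|\tilde Y|\le R$ and $E\tilde Y^2\le3$, where $R\ge1$. Algorithm 2 uses at most $CR^2\eta^{-1}\varepsilon^{-8}\ell^{14}$ runs. With probability at least $1-\alpha$, it returns a $(C\varepsilon,\eta)$-approximation of $\mathrm{SS}(\tilde Y)$. Its Step 1 is a one-stage design with at most $CR^2\eta^{-1}\varepsilon^{-2}\ell^3$ runs.

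Taking $\iota=\varepsilon\eta$ in Lemma 1 gives $R\le C\ell$ and (6) for $\tilde W=\mathrm{SS}(\tilde Y)$. Theorem 1 then follows from Proposition 1, after dividing $\varepsilon$ and $\alpha$ by constants. The combinations in Step 1 do not depend on the pilot responses, so the pilot and Step 1 together form a one-stage design.

It remains to prove Proposition 1. Call a probability *negligible* if it is at most $(\Lambda p/\varepsilon\eta)^Ce^{-c\Lambda}$, with $C,c$ independent of $C_0$. The procedure makes at most $(\Lambda p/\varepsilon\eta)^C$ calls. Union bounds over calls and coordinates therefore preserve negligibility. A negligible probability is below $\alpha$ once $C_0$ is large enough.

**Lemma 2.** A block can be written as $b(u)=Bu+\beta(u)+\zeta$, where $\beta$ is a deterministic function. Given $u$, for all $w\in\mathbb R^d$ and $k\ge2$,
$$E\zeta=0,\qquad\operatorname{Cov}\zeta\succeq\eta I,\qquad\|w'\zeta\|_{L^k}\le C\sqrt{k\eta}\,\|w\|_2.$$
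For $\theta\in[-1,1]^d$ and a uniform sign vector $v$, we have $E\|\beta(\theta\circ v)\|_2\le C2^{-\Lambda}$.

*Proof.* Let $T$ range over the sets containing at most one contrast of each predictor. Put $\phi_T=\prod_{a\in T}\phi_a$ and $\hat f(T)=E[\tilde Y\phi_T]$. The $\phi_T$ are orthonormal, so $\sum_T\hat f(T)^2\le3$.

Given $j$, the mean of $\tilde Y\psi_a$ in the block, for $a\in\mathcal A_i$, is
$$E\Big[\tilde Y\phi_a\prod_{h\ne i}\pi_h(X_h)\Big]=\sum_{k\ge0}t_j^kG_k(u)_a,\qquad G_k(u)_a=\sum_{T\ni a,\ |T|=k+1}\hat f(T)\prod_{b\in T\setminus\{a\}}u_b.$$
Here $G_1(u)=Bu$. By (4), the mean of a record is $Bu+\beta(u)$, where
$$\beta(u)=\sum_{k>\Lambda}\Big(\sum_j\nu_jt_j^k\Big)G_k(u).$$
Distinct products of signs are orthogonal, so $E\|G_k(\theta\circ v)\|_2^2\le3(k+1)$. As $|t_j|\le1/4$,
$$E\|\beta(\theta\circ v)\|_2\le2r\Lambda\sum_{k>\Lambda}4^{-k}\sqrt{3(k+1)}\le C2^{-\Lambda}.$$

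Given $j$, the vectors $(\psi_a)_{a\in\mathcal A_i}$ are independent over $i$, have mean zero, and have length at most $2\sqrt r$. Thus $w'\psi$ has sub-Gaussian norm at most $C\|w\|_2$. Since $|\tilde Y|\le R$, the product of a record with $w$ has sub-Gaussian norm at most $C\Lambda R\|w\|_2$. Centering and averaging give the moment bound. The added Gaussian vector gives the covariance bound. ∎

Because of that Gaussian vector, subtracting $\beta(u)$ from a block changes its law by at most $\|\beta(u)\|_2/\sqrt\eta$ in total variation. Subtracting the biases thus changes the law of a call by at most $C2^{-\Lambda}/\sqrt\eta$, whatever its input. Coupling the calls one at a time shows that the law of the whole procedure changes negligibly. **From now on we take $\beta=0$.**

**Lemma 3.** Put $\Gamma=B^2+\eta I$ and $N=\Gamma\circ\Gamma$. For every $\theta\in[-1,1]^d$, $w\in\mathbb R^d$ and $k\ge2$,
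$$EZ(\theta)=V\theta,\qquad\operatorname{Cov}Z(\theta)\succeq N,\qquad\|w'\{Z(\theta)-V\theta\}\|_{L^k}\le Ck\sqrt{w'Nw}.$$

*Proof.* Given $(v,\tilde v)$, the errors $\zeta_1,\zeta_2,\zeta_3$ of the three blocks are independent and centered. Hence
$$EZ(\theta)_a=E\big[(Bv)_a\{B(\theta\circ v)\}_a\big]=\sum_bB_{ab}^2\theta_b.$$

The block $b(\tilde v)$ is centered and independent of the other two. It has the same second moment matrix $\Gamma_1$ as $b(v)$, and $\Gamma_1\succeq\Gamma$. Conditioning on the first two blocks gives $\operatorname{Cov}Z(\theta)\succeq\Gamma_1\circ\Gamma_1$. This dominates $N$ by the Schur product theorem.

Let $\Omega=\operatorname{diag}(w)$, $\bar v=\theta\circ v+\tilde v$ and $\bar\zeta=\zeta_2+\zeta_3$. Then
$$w'Z(\theta)=v'B\Omega B\bar v+\bar\zeta'\Omega Bv+\zeta_1'\Omega B\bar v+\zeta_1'\Omega\bar\zeta.$$
By the Hanson–Wright bound, the centered first term has $L^k$ norm at most $Ck\|B\Omega B\|_F$.

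For the other terms, note that if a random vector $y$ satisfies $\|x'y\|_{L^k}\le\varsigma\|x\|_2$ for all $x$, then Minkowski's inequality in $L^{k/2}$ gives $\big\|\,\|Ay\|_2\big\|_{L^k}\le\varsigma\|A\|_F$. Apply Lemma 2 conditionally to the left factor of each term, and then this fact to the right factor. The two middle terms have norm at most $Ck\sqrt\eta\,\|\Omega B\|_F$, and the last has norm at most $Ck\eta\|w\|_2$. The claim follows because
$$w'Nw=\operatorname{tr}(\Omega\Gamma\Omega\Gamma)=\|B\Omega B\|_F^2+2\eta\|\Omega B\|_F^2+\eta^2\|w\|_2^2.\qquad∎$$

Put $\delta_a=\Gamma_{aa}=(V\mathbf 1)_a+\eta$. Then $N_{aa}=\delta_a^2$ and $\eta\le\delta_a\le7/2$. By Lemma 3 and Bernstein's inequality, outside an event of negligible probability,
$$|\bar Z_a-(V\mathbf 1)_a|\le\varepsilon\delta_a/3,\quad\text{and hence}\quad\eta\le\delta_a\le s_a\le2\delta_a\le7,\quad\text{for all }a.\tag{7}$$
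Summing the first inequality over $a\in\mathcal A_i$ proves the claim about $\hat D$. We now condition on a value of $\bar Z$ satisfying (7). Then $P$ is nonnegative with row sums at most one. Since $(\Pi_UP)^*=P\Pi_U$, the matrix $\Pi_UP$ is admissible for every $U$.

Write the answer to a query as $P\theta+\xi$, and put $\bar N=M^{-1}S^{-1}NS^{-1}$. Since $N\succeq\eta^2I$,
$$\bar N_{aa}\le\frac1M,\qquad\bar N\succeq\frac{\eta^2}{49M}I.\tag{8}$$
For the analysis only, extend queries to inputs outside $[-1,1]^d$: the answer is $P\theta+\xi$, with $\xi$ drawn as for the input $0$. Lemma 6 will show that this extension is used with negligible probability.

**Lemma 4.** There are constants $C_1\ge1$, $C_2\ge9C_1^2$ and $c_1>0$ with the following property. Let $\xi_1,\xi_2,\dots$ be the errors of a fixed finite number of successive queries, whose inputs may depend on the past. For deterministic vectors $w_j$, put $\Xi=\sum_jw_j'\xi_j$ and $\omega^2=\sum_jw_j'\bar Nw_j$. Then
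$$\Pr(|\Xi|>C_1\omega\sqrt\Lambda)\le2e^{-\Lambda},\qquad\Pr(|\Xi|\ge\omega/2)\ge c_1.$$

*Proof.* We may assume $\omega>0$. By Lemma 3,
$$E\exp[w'\{Z(\theta)-V\theta\}]\le\exp(Cw'Nw)\qquad\text{whenever }w'Nw\le c.$$
Applying this conditionally to each call gives $Ee^{t\Xi}\le\exp(Ct^2\omega^2)$ whenever $t^2\omega^2\le cM$. Set $C_1=C+1$, and take $C_2\ge9C_1^2$ so large that $cM\ge\Lambda$. The choices $t=\pm\sqrt\Lambda/\omega$ give the first bound.

The choices $t=\pm1/\omega$ give $E\Xi^4\le C\omega^4$. The $\xi_j$ are martingale differences with conditional covariance at least $\bar N$, so $E\Xi^2\ge\omega^2$. The Paley–Zygmund inequality for $\Xi^2$ gives the second bound. ∎

Deleting rows changes the operator being iterated, and the successive operators do not commute. The next lemma, an iteration of (R3), shows that this cannot hide a large eigenvalue.

**Lemma 5.** If $A_1\succeq A_2\succeq\dots\succeq A_t\succeq0$, then $\|A_t\cdots A_1\|\ge\|A_t\|^t$.

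*Proof.* Let $H_j=(A_j\cdots A_1A_1\cdots A_j)^{1/(2j)}$, so that $H_1=A_1$. If $H_{j-1}\succeq A_{j-1}$, then $H_{j-1}\succeq A_j$, and (R3) gives
$$H_j=\big(A_jH_{j-1}^{2j-2}A_j\big)^{1/(2j)}\succeq A_j.$$
By induction, $\|A_t\cdots A_1\|^{1/t}=\|H_t\|\ge\|A_t\|$. ∎

**Lemma 6.** Let $Q$ be admissible for $U$. Outside an event of negligible probability, all inputs in Algorithm 1 lie in $[-1,1]^d$, all query errors satisfy $\|\xi\|_\infty\le\kappa/3$, and
$$\|\Pi_{U_\Lambda}(P-Q)\|_s^2\le16C_1\varepsilon^2/\Lambda.\tag{9}$$

*Proof.* Put $\Delta=\Pi_UP-Q$. Both $\Delta$ and $\Delta^*$ have absolute row sums at most $2$. The spectral radius of $\Delta^*\Delta$ is thus at most $4$, so $\|\Delta\|_s\le2$. Each $h_j$ is supported on $U$, and therefore a trajectory obeys
$$g_j=\Delta^*h_{j-1}+\xi_{2j-1},\qquad e_j=\Delta g_j+\Pi_U\xi_{2j},\qquad h_j=\lambda\Pi_{U_j}e_j.\tag{10}$$
Consequently $e_{j,a}$ is a linear form in the errors of its own trajectory. Its coefficients depend only on $U_1,\dots,U_{j-1}$, and are the same in every round $t\ge j$. Let $\omega_{j,a}$ be the corresponding quantity $\omega$ of Lemma 4.

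Condition on the rounds before round $t$. The coefficients for $j\le t$ are then fixed, and the trajectories of round $t$ are independent. By Lemma 4 and a union bound, the following hold outside an event of negligible probability.

1. Every query error has $\|\xi\|_\infty\le C_1\sqrt{\Lambda/M}\le\kappa/3$. This uses (8).
2. Every computed $e_j$ satisfies $|e_{j,a}|\le C_1\omega_{j,a}\sqrt\Lambda$ for all $a$.
3. For all $t$ and all $a\in U_t$, we have $\omega_{t,a}\le2\kappa$. Indeed, a row with $\omega_{t,a}>2\kappa$ survives round $t$ with probability at most $(1-c_1)^\Lambda$.

Statements 2 and 3 give $\|h_j\|_\infty\le2\lambda C_1\kappa\sqrt\Lambda=1/4$. Statement 1 then gives $\|g_j\|_\infty\le1/2+\kappa/3\le1$. So all inputs lie in the cube.

Let $A_j=\Delta^*\Pi_{U_j}\Delta$. The sets $U_j$ decrease, so $A_1\succeq\dots\succeq A_\Lambda\succeq0$ for $\langle\cdot,\cdot\rangle_s$. By (10), the coefficient matrix of $\xi_1$ in $\Pi_{U_\Lambda}e_\Lambda$ is
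$$L=\lambda^{\Lambda-1}\Pi_{U_\Lambda}\Delta A_{\Lambda-1}\cdots A_1.$$
By (8) and statement 3,
$$\frac{\eta^2}{49M}\|L\|_F^2\le\sum_{a\in U_\Lambda}\omega_{\Lambda,a}^2\le4\kappa^2d.$$
Moreover, $\|L\|_s\le\sqrt{7/\eta}\,\|L\|_F$ by (7), and $\lambda\kappa\le1$. Lemma 5 now yields
$$(\lambda\|A_\Lambda\|_s)^\Lambda\le\lambda^\Lambda\|A_\Lambda\cdots A_1\|_s=\lambda\|\Delta^*L\|_s\le C\sqrt{dM}\,\eta^{-3/2}\le2^\Lambda,$$
where the last inequality holds for large $C_0$. Thus $\|\Pi_{U_\Lambda}\Delta\|_s^2=\|A_\Lambda\|_s\le2/\lambda$, which is (9). ∎

*Proof of Proposition 1.* Apply Lemma 6 conditionally to each use of Algorithm 1, and work on the event that its conclusions always hold. Then $\Pi_UP$ is always feasible in Step 3.

*Length of an epoch.* Suppose that Step 4 returns to Step 3, and let $Q,Q^+$ be the minimizers before and after. For each $a\in U\setminus U_\Lambda$, some listed input $g\in[-1,1]^d$ has an answer $y$ with $|y_a-(Qg)_a|>\kappa$. Since $|y_a-(Q^+g)_a|\le\kappa/3$, the rows satisfy $\|Q_a^+-Q_a\|_1\ge2\kappa/3$.

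On nonnegative vectors with sum at most one, $\sum_bx_b\log x_b$ is $1$-strongly convex for $\|\cdot\|_1$, because $\sum_bh_b^2/x_b\ge\|h\|_1^2$. The matrix $Q$ minimizes $\mathcal H$ over a convex set that contains $Q^+$. As $s(U\setminus U_\Lambda)>s(U)/2$,
$$\mathcal H(Q^+)-\mathcal H(Q)\ge\frac12\sum_{a\in U}s_a\|Q_a^+-Q_a\|_1^2\ge\frac{\kappa^2}9s(U).$$
Since $d\ge3$, we have $-s(U)\log d\le\mathcal H\le0$. Each epoch therefore ends within its limit.

*Number of epochs.* Each epoch at least halves $s(U)$, which lies in $[\eta,7d]$ while $U\ne\emptyset$. There are at most $1+\log_2(7d/\eta)\le\Lambda$ epochs.

*Accuracy.* The row sets copied in different epochs partition $\{1,\dots,d\}$. Summing (9) over epochs gives $\|P-\hat Q\|_s^2\le16C_1\varepsilon^2$. For $x\in\mathbb R^p$, by (7),
$$|x'\{\hat W-\mathrm{SS}(\tilde Y)\}x|=|\langle Jx,(\hat Q-P)Jx\rangle_s|\le C\varepsilon\sum_ix_i^2\sum_{a\in\mathcal A_i}\delta_a.$$
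The inner sum is the $i$th degree of $\mathrm{SS}(\tilde Y)$ plus $(r_i-1)\eta$. This proves the approximation.

*Number of runs.* Algorithm 1 is used at most $C\Lambda^5\varepsilon^{-4}$ times, each time with at most $2\Lambda^3$ queries. A query consists of at most $C\Lambda^4\varepsilon^{-4}$ calls, and a call of at most $C\Lambda^2R^2/\eta$ runs. The product is $CR^2\eta^{-1}\varepsilon^{-8}\Lambda^{14}$. Step 1 makes $\lceil\Lambda/\varepsilon^2\rceil$ calls at a fixed input. This proves Proposition 1, and with it Theorem 1. ∎

### Proof of Theorem 2

Constants may now depend on $m$. For $\rho\in[0,1]$, define the network
$$\Upsilon_{ij}(\rho)=\sum_{T\supseteq\{i,j\}}\rho^{2|T|-4}\,\mathrm{SS}_T/\mathrm{TSS}.$$
It is a polynomial of degree at most $m-2$ in $\rho^2$. Hence $\Upsilon=\Upsilon(1)$ is a linear combination of $\Upsilon(1/2m),\dots,\Upsilon((m-1)/2m)$, with coefficients that depend only on $m$. The degrees of these networks are at most those of $\Upsilon$. It therefore suffices to find a $(C\varepsilon,\eta)$-approximation of $\Upsilon(\rho)$ for a given $\rho\le1/2$, with failure probability $C\alpha$.

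Apply Lemma 1 with $\iota=\varepsilon\eta\alpha$. For a base combination $x^0$, define a derived experiment. To make a run at $x$, independently set predictor $i$ to $x_i$ with probability $1/2$, to $x_i^0$ with probability $\rho$, and to a uniform level otherwise. Let $H(x^0)$ and $\tilde H(x^0)$ be $16$ times the matrices $\mathrm{SS}(Y_0)$ and $\mathrm{SS}(\tilde Y)$ in this experiment.

In the regression function, this randomization replaces $\phi_a$ by $\phi_a(x_i)/2+\rho\phi_a(x_i^0)$. If $\hat f_0$ denotes the coefficients of $Y_0$, the derived coefficient of $\phi_a\phi_b$ is
$$\frac14\sum_{T\ni a,b}\hat f_0(T)\rho^{|T|-2}\phi_{T\setminus\{a,b\}}(x^0).$$
This has order at most $m-2$ in $x^0$. For uniform $x^0$, orthogonality and (R1) give
$$EH_{ij}=\gamma\Upsilon_{ij}(\rho),\qquad\|H_{ij}\|_{L^k}\le(2kr)^{m-2}EH_{ij}.$$

Draw $n_1=\lceil C\varepsilon^{-2}\ell^{2m}\rceil$ independent uniform base combinations. By the Marcinkiewicz–Zygmund inequality, the average of $H_{ij}$ deviates from its mean by at most $C\sqrt{k/n_1}\,\|H_{ij}\|_{L^k}$ in $L^k$. Take $k=\lceil2\ell\rceil$. Markov's inequality and a union bound show that, with probability at least $1-\alpha$, all these averages are within a factor $1\pm\varepsilon$ of their means.

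When $x$ and $x^0$ are independent and uniform, the combination actually run is uniform. Thus (5) and the Cauchy–Schwarz inequality give $E\|H-\tilde H\|_1\le16\iota$. With probability at least $1-\alpha$, the averages of $H$ and $\tilde H$ differ by at most $16\varepsilon\eta$ in $\|\cdot\|_1$. The average of $\tilde H$ then satisfies (6) relative to $\Upsilon(\rho)$.

In each derived experiment, apply Proposition 1 to $\tilde Y/R$, with resolution $\eta/R^2$ and failure probability $\alpha/n_1$. Multiply the outputs by $16R^2$ and average them. The inequalities (2) are preserved under averaging, so this gives the required approximation. The cost is at most $Cn_1R^2\eta^{-1}\varepsilon^{-8}\ell^{14}$ runs, and $R\le C\ell$. ∎

### Proof of Theorem 3

**Proof of [1].** Suppose that the first $k-1$ clusters are correct. Each remaining degree is estimated within $\varepsilon(D_k^*+\eta)$, and so is their maximum. By the margin condition, every comparison with $\tau$ at step $k$ has the correct outcome. Induction on $k$ completes the proof.

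**Proof of [2].** If $D_i=0$, then $\hat D_i\le\varepsilon\eta$. Hence $|\hat{\mathcal S}|\le q$. If $i\notin\hat{\mathcal S}$, then $(1-\varepsilon)D_i\le2\varepsilon\eta$, so $D_i\le4\varepsilon/q$. The edges not inside $\hat{\mathcal S}$ therefore have total weight at most $4\varepsilon$.

For the edges inside $\hat{\mathcal S}$, use (1) and apply (2) to $\mathbf 1_{\hat{\mathcal S}}$ and to each $\mathbf 1_{G\cap\hat{\mathcal S}}$. The error is at most $\varepsilon\sum_{i\in\hat{\mathcal S}}(D_i+\eta)\le3\varepsilon$. ∎

### Proof of Theorem 4

Random designs are one-stage, and one-stage designs are sequential. Also, taking row sums gives $\|\hat D-D\|_1\le2\|\hat W-W\|_\square$. The following bounds therefore cover the table.

**Upper bounds from Theorem 1.** Take $\eta=1/p$. The degree error is at most $3\varepsilon$. Since $\hat W-W$ is symmetric, (2) is an operator norm bound. It gives $|\mathbf 1_{\mathcal I}'(\hat W-W)\mathbf 1_{\mathcal J}|\le\varepsilon\sum_i(D_i+\eta)\le3\varepsilon$. Now rescale $\varepsilon$.

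**Upper bounds for random designs.** Apply Lemma 1 with $\iota=\varepsilon$ and $\alpha=0.01$. Then $R$ is constant and $\|\mathrm{SS}(\tilde Y)-W\|_1\le3\varepsilon$. Estimate the entries of $B$ that join different predictors by sample means, from two independent samples of size $n\ge d$. Write the estimates as $\hat B_1=B+E_1$ and $\hat B_2=B+E_2$. Put $\hat W=J'(\hat B_1\circ\hat B_2)J$. The map $A\mapsto J'AJ$ increases neither norm, and
$$\hat B_1\circ\hat B_2-V=\hat B_1\circ E_2+B\circ E_1.$$
We have $\|B\|_F^2\le6$. By Markov's inequality, $\|E_1\|_F+\|E_2\|_F\le CRd/\sqrt n$ with probability at least $0.99$. The Cauchy–Schwarz inequality bounds the error in $\|\cdot\|_1$ by $C(Rd/\sqrt n+R^2d^2/n)$. Thus order $p^2$ runs suffice.

For the cut norm, fix a matrix $A$ with the same zero blocks as $B$. Then $\mathbf 1_{\mathcal I}'(A\circ E_j)\mathbf 1_{\mathcal J}$ is a centered mean of $n$ copies of $\tilde Y\sum_{a\in\mathcal I,b\in\mathcal J}A_{ab}\phi_a\phi_b$. By (R1), this variable has $L^k$ norm at most $CkR\|A\|_F$. Bernstein's inequality and a union bound over the $4^d$ pairs of sets give
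$$\|A\circ E_j\|_\square\le CR\|A\|_F\sqrt{d/n}$$
with probability at least $0.99$. Apply this with $A=B$, and conditionally with $A=\hat B_1$. The error is at most $C(R\sqrt{d/n}+R^2d^{3/2}/n)$, so order $p^{3/2}$ runs suffice.

For the lower bounds, let $x_i\in\{-1,1\}$ and $Y=\sum_{i<j}b_{ij}x_ix_j+N(0,1)$. Then $w_{ij}=b_{ij}^2/\mathrm{TSS}$ and $\mathrm{TSS}=1+\sum_{i<j}b_{ij}^2$.

**Lower bounds of order $p^{3/2}$.** Let $z$ be uniform on $\{-1,1\}^p$. Given $z$, draw independent coefficients $b_{ij}\sim N(0,(1+g_{ij})/p^2)$. We consider two cases:

- (a) $g_{ij}=z_iz_j/2$, for the cut norm under any one-stage design;
- (b) $g_{ij}=(z_i+z_j)/4$, for degrees under the random design.

Let $\Phi$ be the $n\times\binom p2$ matrix of the products $x_ix_j$. Put
$$\Sigma=I+p^{-2}\Phi\Phi',\qquad\Psi=p^{-1}\Sigma^{-1/2}\Phi,\qquad H=\Psi'\Psi.$$
Then $\|\Psi\|\le1$ and $0\preceq H\preceq p^{-2}\Phi'\Phi$. Given $z$ and $\Phi$, the response vector multiplied by $\Sigma^{-1/2}$ has law $N(0,I+\Psi\operatorname{diag}(g)\Psi')$. The eigenvalues $\mu$ of $\Psi\operatorname{diag}(g)\Psi'$ lie in $[-1/2,1/2]$, where $\mu-\log(1+\mu)\le\mu^2$. Bounding the mutual information by the mean Kullback–Leibler divergence from $N(0,I)$ gives
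$$I(z;\text{data})\le\frac12\sum_{e,f}E[g_eg_f]\,E[H_{ef}^2],$$
where $e$ and $f$ range over pairs of predictors.

In case (a), $E[g_eg_f]=1\{e=f\}/4$ and $H_{ee}\le n/p^2$. The information is at most $n^2/p^2$.

In case (b), $E[g_eg_f]=|e\cap f|/16$. The bound equals $\frac1{32}\sum_iE\|H^{(i)}\|_F^2$, where $H^{(i)}$ is the principal submatrix on the pairs containing $i$. The Frobenius norm is monotone on positive semidefinite matrices, so we may replace $H$ by $p^{-2}\Phi'\Phi$. For a random design this gives $E\|H^{(i)}\|_F^2\le p^{-4}(pn^2+p^2n)$. In both cases,
$$I(z;\text{data})\le n^2/p^2+n/p.\tag{11}$$

We next show that an accurate estimator reveals much of $z$. By Bernstein's inequality and a union bound over $4^p$ pairs of sets, the matrices $(b_{ij}^2)$ and $((1+g_{ij})/p^2)$ differ by $O_P(p^{-1/2})$ in cut norm. Also $p^{-1}\sum_iz_i\to0$, so $\mathrm{TSS}\to3/2$, in probability. The target is therefore within $o_P(1)$, in the relevant loss, of
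$$W^z_{ij}=\frac2{3p^2}\Big(1+\frac{z_iz_j}2\Big)\ \text{ in case (a)},\qquad D^z_i=\frac2{3p}\Big(1+\frac{z_i}4\Big)\ \text{ in case (b)}.$$

Suppose that $z$ and $\tilde z$ differ in $h$ places. Then $\|D^z-D^{\tilde z}\|_1=h/(3p)$. Choose at least half of the places of agreement, and at least half of the places of disagreement, so that $z$ is constant on each chosen set. This shows that
$$\|W^z-W^{\tilde z}\|_\square\ge\frac{h(p-h)}{6p^2}\ge\frac{\min(h,p-h)}{12p}.$$

List all sign vectors whose $W^z$, or $D^z$, is within $2\varepsilon$ of the estimate. For large $p$, the list contains the true $z$ with probability at least $0.8$. Any two members have $\min(h,p-h)\le48\varepsilon p<0.1p$, so the list has at most $2^{p/2}$ members for large $p$. By (R4), $I(z;\text{data})\ge cp$. With (11), this gives $n\ge cp^{3/2}$.

**Sequential lower bounds of order $p$ and $p^2$.** Let $\mathcal E$ be a maximum matching for the degree loss, and the set of all pairs for the edge loss. Independently for $e\in\mathcal E$, let $b_e$ be $0$ or $|\mathcal E|^{-1/2}$ with equal probability. Set the other coefficients to zero. Then $w_e$ is either zero or at least $1/(2|\mathcal E|)$. For a matching, $w_e$ is also the degree of its endpoints.

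Thresholding an accurate estimator at $1/(4|\mathcal E|)$ therefore misclassifies an expected fraction of at most $4\varepsilon+0.1$ of the coefficients. On the other hand, changing one coefficient changes the law of any sequential experiment by $n/(2|\mathcal E|)$ in Kullback–Leibler divergence, by the chain rule. If $n\le|\mathcal E|/2$, Pinsker's inequality shows that each coefficient is misclassified with probability at least $(1-8^{-1/2})/2>0.3$. Hence $n>|\mathcal E|/2$.

**Sequential lower bound of order $p\log p$.** Let $k=\lfloor p/2\rfloor$, and let $z_1,\dots,z_k$ be independent and uniform on $\{1,\dots,k\}$. Take
$$Y=k^{-1/2}\sum_{i\le k}x_ix_{k+z_i}+N(0,1).$$
Comparison with the model that omits the $i$th term gives $I(z_i;\text{data}\mid z_{-i})\le n/(2k)$. Since the $z_i$ are independent,
$$I(z;\text{data})\le\sum_iI(z_i;\text{data}\mid z_{-i})\le n/2.$$

Suppose that $z$ and $\tilde z$ differ in $h$ places. For a uniformly random $\mathcal J\subseteq\{k+1,\dots,2k\}$, the set $\mathcal I=\{i:k+z_i\in\mathcal J,\ k+\tilde z_i\notin\mathcal J\}$ has mean size $h/4$. Each edge has weight $1/(2k)$, so the two networks are at least $h/(8k)$ apart in cut norm. Thus at most $2^kk^{16\varepsilon k}$ of the $k^k$ networks are within $\varepsilon$ of a given estimate. By (R4), $n\ge cp\log p$. ∎

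## References

Bekas, C., Kokiopoulou, E., and Saad, Y. (2007), "An estimator for the diagonal of a matrix," *Applied Numerical Mathematics*, 57, 1214–1229.

Bogdanov, A. and Wang, B. (2020), "Learning and testing variable partitions," arXiv:2003.12990.

Campolongo, F. and Braddock, R. (1999), "The use of graph theory in the sensitivity analysis of the model output: a second order screening method," *Reliability Engineering & System Safety*, 64, 1–12.

Crawford, L., Zeng, P., Mukherjee, S., and Zhou, X. (2017), "Detecting epistasis with the marginal epistasis test in genetic mapping studies of quantitative traits," *PLoS Genetics*, 13, e1006869.

Dicker, L. H. (2014), "Variance estimation in high-dimensional linear models," *Biometrika*, 101, 269–284.

Fruth, J., Roustant, O., and Kuhnt, S. (2014), "Total interaction index: a variance-based sensitivity index for second-order interaction screening," *Journal of Statistical Planning and Inference*, 147, 212–223.

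Furuta, T. (1987), "$A\ge B\ge0$ assures $(B^rA^pB^r)^{1/q}\ge B^{(p+2r)/q}$ for $r\ge0$, $p\ge0$, $q\ge1$ with $(1+2r)q\ge p+2r$," *Proceedings of the American Mathematical Society*, 101, 85–88.

Hardt, M. and Price, E. (2014), "The noisy power method: a meta algorithm with applications," in *Advances in Neural Information Processing Systems 27*.

Hardt, M. and Rothblum, G. N. (2010), "A multiplicative weights mechanism for privacy-preserving data analysis," in *IEEE Symposium on Foundations of Computer Science*.

Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., and Tian, K. (2023), "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265.

Kong, W. and Valiant, G. (2018), "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

Liu, R. and Owen, A. B. (2006), "Estimating mean dimensionality of analysis of variance decompositions," *Journal of the American Statistical Association*, 101, 712–721.

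Muehlenstaedt, T., Roustant, O., Carraro, L., and Kuhnt, S. (2012), "Data-driven Kriging models based on FANOVA-decomposition," *Statistics and Computing*, 22, 723–738.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Park, B. W., Vidyashankar, A. N., and McElroy, T. S. (2024), "Grouping predictors via network-wide metrics," arXiv:2405.02715.

Rubinstein, A., Schramm, T., and Weinberg, S. M. (2018), "Computing exact minimum cuts without knowing the graph," in *Innovations in Theoretical Computer Science*.

Tyagi, H., Kyrillidis, A., Gärtner, B., and Krause, A. (2016), "Algorithms for learning sparse additive models with interactions in high dimensions," arXiv:1605.00609.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Zygmund, A. (1959), *Trigonometric Series*, 2nd ed., Cambridge University Press.
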